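# Closed-Form Horn Cuts for Rank-Three 5×5 Doubly Nonnegative Matrices with a Zero Entry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Anstreicher proved that a 5×5 matrix that is Doubly Nonnegative (DNN) but not Completely Positive (CP) can be separated from the CP cone by a scaled and permuted Horn matrix, provided that it has rank three and its graph has a vertex of degree two. Their proof rests on a characterization due to Berman and Xu and on the symbolic inversion of a 5×5 matrix. We give a short proof that needs neither, produces the cut in closed form, and requires only one zero entry in place of the degree condition. A separate argument then removes the rank condition. Beyond linear algebra, both proofs assume only the classical fact that 4×4 DNN matrices are CP.

## 1 Introduction

A real symmetric matrix is doubly nonnegative (DNN) if it is positive semidefinite and has no negative entry. It is completely positive (CP) if it is a sum of matrices $xx^T$ with $x\ge 0$. We write $\mathcal D_n$ and $\mathcal C_n$ for the corresponding cones of $n\times n$ matrices. Their duals are the cone $\mathcal D_n^*$ of sums of a positive semidefinite and a nonnegative symmetric matrix, and the cone $\mathcal C_n^*$ of copositive matrices. One always has $\mathcal C_n\subset\mathcal D_n$, with equality exactly when $n\le4$ [MM62].

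When an optimization problem over $\mathcal C_5$ is relaxed to $\mathcal D_5$, its solution $X$ may fail to be CP. One then wants a cut, meaning a matrix $V\in\mathcal C_5^*$ with $V\bullet X<0$. The classical source of cuts is the Horn matrix $H$ [HJ67], which has $-1$ in the positions given by the edges of the cycle $1,2,3,4,5$ and $+1$ elsewhere. By a *Horn cut* we mean a matrix $P\Lambda H\Lambda P^T$, with $P$ a permutation matrix and $\Lambda$ a diagonal matrix with positive diagonal. Burer, Anstreicher and Dür [BAD09] showed that such cuts separate the extreme rays of $\mathcal D_5$ that are not CP. Dong and Anstreicher [DA13, Theorem 2] extended this to every $X\in\mathcal D_5\setminus\mathcal C_5$ of rank three whose graph has a vertex of degree two.

The purpose of this paper is to give a simpler proof of the Dong–Anstreicher theorem. That proof is complete in Section 2, and it applies to every rank-three $X\in\mathcal D_5\setminus\mathcal C_5$ with a zero entry. The remaining sections are supplementary. In Section 3 we show that the rank condition can be dropped, so that Horn cuts handle all of the 5×5 matrices for which [DA13, Section 3] solves a conic program. In Section 4 we work through an example.

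The proof in [DA13] begins with the characterization of CP graphs [KB93] and a rank-three criterion of Berman and Xu [BX04, Theorem 4.2]. After an analysis of sign patterns, it inverts a five-parameter matrix by computer algebra and checks the sign of each entry of the inverse. We use none of these steps, but we do keep two earlier ideas. The first is Berman and Xu's use of a Schur complement to split $X$ into two 4×4 pieces. Our Lemma 1 is essentially their necessary condition $\lambda_4+\lambda_5<1$ for a matrix not to be CP, and we prove it directly. The second is the classical way of writing the Horn form as a square plus a remainder [HJ67], which [DA13] uses in studying faces of $\mathcal C_5$. The simplification comes from choosing the scaling $\Lambda$ so that these squares vanish.

Later work on the 5×5 cones includes Hildebrand's classification of the extreme rays of $\mathcal C_5^*$ [Hil12], and the study by Pfeffer and Samper [PS21] of the part of the boundary of $\mathcal C_5$ interior to $\mathcal D_5$. Our theorems depend on neither. We are not aware of an earlier statement of Theorem 2.

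**Notation:** We write $X\succeq0$ if $X$ is positive semidefinite; other inequalities between vectors or matrices are entrywise. The entrywise product is denoted by $\circ$, and $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$. The graph of $X$ joins $i\ne j$ when $x_{ij}\neq0$. For a 3×3 matrix $C$, $\widehat C$ is the 5×5 matrix obtained by appending two zero rows and columns. *Permuting and scaling* $X$ means replacing it by $P\Lambda X\Lambda P^T$, with $P$ and $\Lambda$ as above.

## 2 Separation for matrices of rank three

Permuting and scaling preserves rank, the cones $\mathcal D_5$ and $\mathcal C_5$, and the set of Horn cuts. We may therefore apply it to $X$ freely when looking for a Horn cut. Since $\mathcal D_4=\mathcal C_4$, any matrix in $\mathcal D_5$ with a zero row is CP.

We work with the Horn matrix of the cycle $1,4,3,2,5$, namely

$$T=\begin{pmatrix}1&1&1&-1&-1\\1&1&-1&1&-1\\1&-1&1&-1&1\\-1&1&-1&1&1\\-1&-1&1&1&1\end{pmatrix}.$$

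For each $w>0$, the matrix $T\circ ww^T$ is a Horn cut. Expanding the squares shows that the form $h(x)=x^TTx$ satisfies

$$h(x)=(x_1-x_2+x_3-x_4+x_5)^2+4x_1x_2+4x_5(x_4-x_1),\tag{1}$$

$$h(x)=(x_1+x_2-x_3+x_4-x_5)^2+4x_1x_3+4x_4(x_5-x_1).\tag{2}$$

Either identity shows that Horn cuts are copositive, since by cyclic symmetry we may take $x_1$ to be the smallest entry of $x\geq0$.

**Lemma 1.** *Let $X\in\mathcal D_5\setminus\mathcal C_5$ have a zero entry. After permuting and scaling,*

$$X=aa^T+bb^T+\widehat C,\qquad a=(a_1,a_2,a_3,1,0)^T\ge0,\quad b=(b_1,b_2,b_3,0,1)^T\ge0,$$

*where $C\succeq0$ has first row $(1,-1,-1)$ and rank equal to $\operatorname{rank}(X)-2$, and*

$$\delta:=1-a_1a_2-b_1b_3>0.$$

*Proof.* Since $X$ is not CP it has no zero row, so its diagonal is positive. Arrange that $x_{45}=0$ and $x_{44}=x_{55}=1$, and let $a$ and $b$ be the last two columns of $X$. Then $X-aa^T-bb^T=\widehat C$, where $C$ is the Schur complement of the trailing 2×2 identity block. Hence $C\succeq0$ and $\operatorname{rank}(C)=\operatorname{rank}(X)-2$.

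For $0\le t\le1$, write

$$X=\big(aa^T+t\widehat C\big)+\big(bb^T+(1-t)\widehat C\big).$$

Each summand is positive semidefinite and has a zero row. Both are nonnegative exactly when

$$1-\frac{b_ib_j}{|c_{ij}|}\ \le\ t\ \le\ \frac{a_ia_j}{|c_{ij}|}\qquad\text{for all } i<j \text{ with } c_{ij}<0.\tag{3}$$

As $X$ is not CP, no $t\in[0,1]$ satisfies (3). The lower bounds are at most 1 and the upper bounds are at least 0, so some lower bound exceeds some upper bound. These two bounds come from different pairs $\{i,j\}$, because $a_ia_j+b_ib_j+c_{ij}=x_{ij}\ge0$.

Two different pairs in $\{1,2,3\}$ share an index, so we may assume that the upper bound comes from $\{1,2\}$ and the lower bound from $\{1,3\}$. We have $c_{11}>0$ because $c_{12}\ne0$. Scale the first three rows and columns so that $c_{11}=1$ and $c_{12}=c_{13}=-1$. This does not change the bounds in (3), so $1-b_1b_3>a_1a_2$. $\square$

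A vertex of degree two in a graph on five vertices forces a zero entry. The following theorem therefore contains [DA13, Theorem 2].

**Theorem 1.** *Let $X\in\mathcal D_5\setminus\mathcal C_5$ have rank three and a zero entry. Then $V\bullet X<0$ for some Horn cut $V$.*

*Proof.* Take $X$ as in Lemma 1. Then $C$ has rank one, so $X=aa^T+bb^T+cc^T$ with $c=(1,-1,-1,0,0)^T$. Let $V=T\circ ww^T$, where

$$w=\big(2\delta,\ \ 1,\ \ 1,\ \ 2\delta a_1-a_2+a_3,\ \ 2\delta b_1+b_2-b_3\big)^T.\tag{4}$$

From $a_1(a_3-a_2)=x_{13}+\delta>0$ and $b_1(b_2-b_3)=x_{12}+\delta>0$ we get $a_3>a_2$ and $b_2>b_3$. Thus $w>0$, and $V$ is a Horn cut.

The square in (1) vanishes at $w\circ a$, and the square in (2) vanishes at $w\circ b$. Using (1) also for $w\circ c=(2\delta,-1,-1,0,0)^T$, we obtain

$$\begin{aligned}V\bullet X&=h(w\circ a)+h(w\circ b)+h(w\circ c)\\&=8\delta a_1a_2+8\delta b_1b_3+(4\delta^2-8\delta)\ =\ -4\delta^2\ <\ 0.\qquad\square\end{aligned}$$

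## 3 Separation for matrices of any rank

We continue to assume that $X$ has a zero entry. For higher rank we again choose $w_4$ and $w_5$ to make the two squares vanish. The other three weights now come from a 3×3 matrix that fails to be positive semidefinite.

**Theorem 2.** *Let $X\in\mathcal D_5\setminus\mathcal C_5$ have a zero entry. Then $V\bullet X<0$ for some Horn cut $V$.*

*Proof.* Take $X$ as in Lemma 1, and put $\sigma=1-2a_1a_2$ and $\tau=2b_1b_3-1$. Then $\sigma-\tau=2\delta$ and $-1\le\tau<\sigma\le1$. Define

$$K(\alpha,\beta)=\begin{pmatrix}1&\alpha&\beta\\ \alpha&c_{22}&c_{23}\\ \beta&c_{23}&c_{33}\end{pmatrix},\qquad K=K(\sigma,\tau).$$

We first show that $K\succeq0$ would make $X$ completely positive. Write $C$ as the Gram matrix of vectors $p_1,p_2,p_3\in\mathbb R^3$. The matrices $K$ and $C$ have the same trailing 2×2 block, so if $K\succeq0$, then $K$ is the Gram matrix of $z,p_2,p_3$ for some $z\in\mathbb R^3$. Both $p_1$ and $z$ are unit vectors. Hence $u=(p_1+z)/2$ and $v=(p_1-z)/2$ are orthogonal, with sum $p_1$. Moreover,

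$$u^Tp_2=-a_1a_2,\qquad u^Tp_3=b_1b_3-1,\qquad v^Tp_2=a_1a_2-1,\qquad v^Tp_3=-b_1b_3,\tag{5}$$

and all four of these numbers are nonpositive.

Project $p_1,p_2,p_3$ orthogonally onto $\operatorname{span}(u)$, $\operatorname{span}(v)$ and $\{u,v\}^\perp$, and call the three resulting Gram matrices $S$, $S'$ and $R$. Then $C=S+S'+R$. The projections of $p_1$ are $u$, $v$ and $0$, so $S_{1j}=u^Tp_j$, $S'_{1j}=v^Tp_j$ and $R_{1j}=0$. The signs in (5) give $S_{23}\ge0$ and $S'_{23}\ge0$. The matrices $A=aa^T+\widehat S$ and $B=bb^T+\widehat{S'}$ are therefore DNN, since by (5) the remaining entries in question are

$$A_{12}=0,\qquad A_{13}=x_{13},\qquad B_{12}=x_{12},\qquad B_{13}=0.$$

Choose $t\in[0,1]$ with $A_{23}=t(A_{23}+B_{23})$, and write

$$X=\big(A+t\widehat R\big)+\big(B+(1-t)\widehat R\big).$$

The $(2,3)$ entries of the summands are $tx_{23}$ and $(1-t)x_{23}$, and their other entries above the diagonal are those of $A$ and $B$. Each summand is thus DNN with a zero row, so $X$ is CP. This is a contradiction.

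Consequently there is a vector $y=(w_1,-w_2,w_3)^T$ with $y^TKy<0$. The matrix $K(-1,-1)=C$ is positive semidefinite, and so is $K(1,1)$, which arises from it by negating the first row and column. By convexity, $K(\sigma,\sigma)\succeq0$ and $K(\tau,\tau)\succeq0$. Since

$$y^TKy=y^TK(\sigma,\sigma)y-4\delta w_1w_3=y^TK(\tau,\tau)y-4\delta w_1w_2,$$

both $w_1w_3$ and $w_1w_2$ are positive. Replacing $y$ by $-y$ if necessary, we have $w_1,w_2,w_3>0$.

Now set

$$w_4=w_1a_1-w_2a_2+w_3a_3,\qquad w_5=w_1b_1+w_2b_2-w_3b_3,\qquad V=T\circ ww^T.$$

By (1) and (2), $h(w\circ a)=4w_1w_2a_1a_2$ and $h(w\circ b)=4w_1w_3b_1b_3$. Adding $V\bullet\widehat C$ gives

$$V\bullet X=w_1^2+c_{22}w_2^2+c_{33}w_3^2-2c_{23}w_2w_3-2\sigma w_1w_2+2\tau w_1w_3=y^TKy<0.$$

It remains to check that $w_4,w_5>0$. Because $X\succeq0$, the squares in (1) and (2) contribute nonnegative amounts to $V\bullet X$. Dropping them and using $x_{45}=0$, we find

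$$V\bullet X\ge4w_1(w_2x_{12}-w_5x_{15}),\qquad V\bullet X\ge4w_1(w_3x_{13}-w_4x_{14}).$$

Since $V\bullet X<0$ and $X\ge0$, these inequalities force $w_5>0$ and $w_4>0$. $\square$

The proof also gives a membership test for a matrix $X\in\mathcal D_5$ with positive diagonal and a zero entry. If (3) has a solution in $[0,1]$, then $X$ is CP. Otherwise $X$ can be put in the form of Lemma 1, and it is CP if and only if $K\succeq0$.

We can now recover Theorems 6 and 7 of [DA13] without conic duality. The last assertion below is a special case of the completion theorem of Hogben, Johnson and Reams [HJR05], and we include its short proof.

**Corollary 1.** *Let $X\in\mathcal D_5$ have $x_{45}=0$. Then $X\notin\mathcal C_5$ if and only if $V\bullet X<0$ for some symmetric $V$ with $v_{45}=0$ whose principal submatrices on $\{1,2,3,4\}$ and $\{1,2,3,5\}$ lie in $\mathcal D_4^*$. In any such $V$, replacing $v_{45}$ and $v_{54}$ by $s\ge\sqrt{v_{44}v_{55}}$ gives a copositive matrix and does not change $V\bullet X$.*

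*Proof.* Suppose that $X\notin\mathcal C_5$. As $x_{45}=0$ already, Lemma 1 permutes only the first three indices. Take the Horn cut constructed in Theorem 2 and set its $(4,5)$ and $(5,4)$ entries to zero. Putting $x_5=0$ in (1) and $x_4=0$ in (2) shows that the two submatrices lie in $\mathcal D_4^*$.

The converse follows from the last assertion, in which $V\bullet X$ is unchanged because $x_{45}=0$. For copositivity it suffices to treat $s=\sqrt{v_{44}v_{55}}$. By increasing $v_{44}$ and $v_{55}$ slightly and taking a limit, we may assume that both are positive, and then by scaling that both equal 1. The part of the completed form that is quadratic in $(x_4,x_5)$ is now $(x_4+x_5)^2$. So the form is affine on each segment of the nonnegative orthant on which $x_1,x_2,x_3$ and $x_4+x_5$ are fixed. At the endpoints either $x_4=0$ or $x_5=0$, and there the form is nonnegative. $\square$

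The zero entry cannot be omitted from Theorem 2. To see this, let $\mathcal K$ be the convex cone generated by $\mathcal D_5^*$ and the Horn cuts. This generating set is closed: by (1) and cyclic symmetry, $T\circ ww^T\in\mathcal D_5^*$ whenever $w\ge0$ has a zero component. It is also invariant under positive multiples and lies in the pointed closed cone $\mathcal C_5^*$, so $\mathcal K$ is closed. Hildebrand [Hil12] showed that $\mathcal C_5^*$ has extreme rays outside the generating set. Hence $\mathcal K\ne\mathcal C_5^*$, and by duality some $X\in\mathcal D_5\setminus\mathcal C_5$ satisfies every Horn cut.

## 4 An application

For $\mu\ge0$, consider the DNN matrix

$$X(\mu)=\frac14\begin{pmatrix}6&1&1&2&2\\1&21+4\mu&12&2&8\\1&12&21+4\mu&8&2\\2&2&8&4&0\\2&8&2&0&4\end{pmatrix}.$$

Its graph has no vertex of degree two. It has the form of Lemma 1, with $a=(\frac12,\frac12,2,1,0)^T$, $b=(\frac12,2,\frac12,0,1)^T$ and $\delta=\frac12$, and

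$$C=\begin{pmatrix}1&-1&-1\\-1&1+\mu&1\\-1&1&1+\mu\end{pmatrix},\qquad K=\begin{pmatrix}1&\frac12&-\frac12\\ \frac12&1+\mu&1\\-\frac12&1&1+\mu\end{pmatrix}.$$

The matrix $X(0)$ has rank three, and (4) gives $w=(1,1,1,2,2)^T$ with $V\bullet X(0)=-1$. For $\mu>0$ the rank is five. The Schur complement of the first entry of $K$ has diagonal entries $\frac34+\mu$ and off-diagonal entries $\frac54$, so $X(\mu)$ is CP exactly when $\mu\ge\frac12$. Since $V\bullet X(\mu)=2\mu-1$, the same cut separates every non-CP member of the family.

## 5 Conclusion

The Horn-cut theorem of Dong and Anstreicher follows from a one-parameter splitting of $X$ and three evaluations of the Horn form. With one further splitting, the method shows that a 5×5 DNN matrix with a zero entry is CP exactly when it satisfies all Horn cuts. For these matrices, membership and separation reduce to comparing a few ratios and testing one 3×3 matrix for positive semidefiniteness. We have not treated the results of [DA13] on the dimension of faces or on block matrices of order greater than five.
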